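\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathfrak E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\be}{\mathbf e}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{Gibbs/Metropolis algorithms on the lattice points of a convex set:\\
sharp worst-case rates in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

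\begin{document}
\maketitle

\begin{abstract}
Random walk on the connected set of lattice points of a planar convex set mixes in order (diameter)$^2$ steps. We show that this fails in every dimension $d\ge3$ and find the correct rate. For nearest-neighbor moves, Euclidean diameter $D$ and graph diameter $\gamma$, the worst mixing time of both the Metropolis algorithm and the Gibbs sampler has order $\gamma D^{d-1}$, with constants depending on $d$. In terms of one parameter, the worst cases are $D^{2d-2}$ and $\gamma^d$. For the dilates $N\Omega$ of a convex body with $d\ge3$, every communicating class mixes in $O(N^{2d-4})$ steps. For $d\geq4$, one fixed polytope attains this exponent along a subsequence. In contrast, if the facet normals are fixed and rational, the Metropolis algorithm with any fixed finite set of moves mixes in order $\gamma^2$ steps on every class.
\end{abstract}

\section{Introduction}\label{sec1}
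\subsection{Overview}

To sample a lattice point of a convex set $K\subset\R^d$, one can fix a finite family $\E$ of integer vectors, add a random member of $\E$ to the current point, and reject the move if it leaves $K$. This is the Metropolis algorithm. The Gibbs sampler instead resamples the position along the chosen direction. In fixed dimension, the rule of thumb is that (diameter)$^2$ steps suffice. This paper determines by how much the rule can fail, and proves it in two broad cases.

Let $D$ be the Euclidean diameter of $K$ and $\gamma$ the graph diameter of a communicating class. The results are as follows.
\begin{enumerate}
\item[(1)] Both chains mix in $O(\gamma D^{d-1})$ steps, and $\gamma=O(D^{d-1})$. For nearest-neighbor moves, and more generally for the triangular families of Definition \ref{def:tri}, this is sharp throughout the range $D\le\gamma\le D^{d-1}$. The examples are parallelepipeds whose lattice points are connected (Theorems \ref{thm:upper} and \ref{thm:lower}).
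\item[(2)] If $d\ge3$ and $K$ contains a ball of radius comparable to $D$, the same holds with $D^{d-2}$ in place of $D^{d-1}$, the examples now being polytopes. So the dilates $N\Omega$ of a convex body mix in $O(N^{2d-4})$ steps. For nearest-neighbor moves and $d\ge4$, no bound of smaller order holds for all polytopes $\Omega$, even with a constant depending on $\Omega$ (Theorem \ref{thm:single}).
\item[(3)] For polytopes with fixed rational facet normals, the Metropolis algorithm mixes in order $\gamma^2$ steps on every class, uniformly in the positions of the facets. The same is true for large dilates of a polytope to which $\E$ is weakly incoming (Theorem \ref{thm:rational}).
\end{enumerate}
All constants depend on the dimension and on the moves.

Our starting point is the paper of Diaconis, Lebeau and Michel \cite{DLM}. They study the walk $x\to x+ue$ on a polytope $\Omega$, with $e\in\E$ and $u$ uniform in $[-h,h]$. It has a spectral gap exactly when $\E$ is weakly incoming to $\Omega$, and the gap is then asymptotic to $h^2$ times a Neumann eigenvalue. Taking $u=\pm h$ gives the lattice walk in $h^{-1}\Omega$. The faces at which their condition fails now have a different effect. They are harmless for the main communicating class if the normals are rational (Corollary \ref{cor:eig}). Otherwise they can carry long dead ends attached to that class, and the gap can be as small as $h^{2d-4-o(1)}$.

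The (diameter)$^2$ bound for connected sets $K\cap\Z^2$ is due to Diaconis and Saloff-Coste \cite[Section 6]{DS}. Vir\'ag \cite{Virag} proved such a bound in every dimension for a different state space, the lattice points within sup-distance $1/2$ of a convex set. Diaconis, Houston-Edwards and Saloff-Coste \cite[Example 2.11]{DHS} also pass to these thickened sets when $d>2$. Our examples show that the bound is false without the thickening. We know of no earlier sharp bound for $K\cap\Z^d$ itself. This is the state space of interest in the statistical applications of Diaconis and Sturmfels \cite{DSt}. There, (diameter)$^2$ bounds for two-way tables of fixed size go back to Diaconis and Saloff-Coste; see \cite{DG,DSt}. For a general fixed Markov basis, Windisch \cite{Win} gave lower bounds on the relaxation time, and Stanley and Windisch \cite{SW} gave linear bounds on the graph diameter.

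The slow examples are pieces of thin arithmetic hyperplanes. The connectivity of such hyperplanes is governed by the fully subtractive algorithm \cite{JT,BJJP}, and trees appear at the critical thickness \cite{DV,DPV}. The same renormalization occurs in the study of the Rauzy gasket and of plane sections of periodic surfaces \cite{AS,AHS}. Section \ref{sec4} borrows this machinery. The new point there is a choice of parameters for which the trees contain paths of nearly the largest possible length.

Section \ref{sec2} proves the upper bounds. Section \ref{sec3} builds the matching connected examples. Section \ref{sec4} treats the dilates of one polytope. Section \ref{sec5} proves the (diameter)$^2$ bounds and identifies the limiting eigenvalues.

\subsection{Basic definitions}

Let $d\ge2$ and let $\E=-\E$ be a finite subset of $\Z^d\setminus\{0\}$ which generates $\Z^d$. Its elements are called \emph{moves}. The unit vectors are $\be_1,\dots,\be_d$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $d$ and $\E$.

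Let $K\subset\R^d$ be compact and convex. Join $x,y\in K\cap\Z^d$ when $x-y\in\E$. A \emph{class} is a connected component $V$ of this graph with at least two points, and $\gamma$ is its graph diameter. A \emph{string} is a nonempty set $(x+\Z e)\cap K$ with $x\in\Z^d$ and $e\in\E$. By convexity its points are consecutive, so it is connected.

Both chains stay put with probability $1/2$, and otherwise choose $e\in\E$ uniformly. The \emph{Metropolis algorithm} then goes from $x$ to $x+e$ if $x+e\in K$, and stays at $x$ if not. The \emph{Gibbs sampler} goes to a uniform point of $(x+\Z e)\cap K$. In each case the kernel $P$ is symmetric and irreducible on $V$.

For $f:V\to\R$, write $f_A$ for the mean of $f$ on $A$, and put
\[
\cD(f)=\sum_{\text{edges }\{x,y\}}(f(x)-f(y))^2,\qquad
\cD_P(f)=\frac12\sum_{x,y}P(x,y)(f(x)-f(y))^2 .
\]
The mixing time $\tmix$ is the first time at which the chain is within $1/4$ of uniform in total variation, from every starting point in $V$. The relaxation time is the inverse of the spectral gap:
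\begin{equation}\label{eq:trel}
\trel=\max_{f\text{ nonconstant}}\frac{\sum_{x\in V}(f(x)-f_V)^2}{\cD_P(f)} .
\end{equation}
One has $1\le\trel\le C\tmix$ \cite[Chapter 12]{LP}. On a string $\sigma$ with at most $L$ points, $\sum_\sigma(f-f_\sigma)^2$ lies between $1/4$ and $L^2$ times the sum of the squared increments of $f$. Hence, for both chains,
\begin{equation}\label{eq:compare}
\begin{aligned}
\cD_P(f)&\ge c\,\cD(f)&&\text{for all }f,\\
\cD_P(f)&\le CL^2\,\cD(f)&&\text{if $f$ is constant on all strings with more than $L$ points.}
\end{aligned}
\end{equation}

\begin{exa}
Take nearest-neighbor moves in $\Z^3$, an integer $M\geq1$, and
\[
K=\{0\le x_1,x_3\le M,\ 0\le x_2-x_3\le1-x_1/M\}.
\]
The lattice points are $(i,j,j)$ and $(0,j+1,j)$ for $0\le i,j\le M$. They form a comb with $\gamma=4M$. The function $f=x_3$ has $\cD(f)=M$ and $\sum(f-f_V)^2\asymp M^4$. So $\trel\ge c\gamma^3$.
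\end{exa}

The general examples use the following condition.

\begin{defin}\label{def:tri}
The family $\E$ is \emph{triangular} if it contains the unit vectors and
\[
(x_1,\dots,x_{k-1},j,0,\dots,0)\in\E,\ j\ge1\quad\Longrightarrow\quad(x_1,\dots,x_{k-1},1,0,\dots,0)\in\E .
\]
\end{defin}

Every family in $\{-1,0,1\}^d$ containing the unit vectors is triangular. This includes the $2\times2$ moves on two-way tables, in the coordinates obtained by deleting the last row and column. The nonzero lattice points of a centered ball of any radius $\geq1$ also form a triangular family. So longer jumps of bounded size do not remove the slow examples.

Finally, here is the condition of \cite{DLM}, in an equivalent form.

\begin{defin}\label{def:wi}
Let $\Omega=\{x:Ax\le b\}$ be a polytope with nonempty interior, where $A$ has no zero row. Let $I(x)=\{i:(Ax)_i=b_i\}$. The family $\E$ is \emph{weakly incoming} to $\Omega$ if for each $x\in\partial\Omega$ some $e\in\E$ satisfies $(Ae)_i\le0$ for all $i\in I(x)$, with at least one strict inequality.
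\end{defin}

\section{Total Variation Estimates}\label{sec2}

\begin{thm}\label{thm:upper}
Let $D\ge1$, let $K$ be a compact convex set of diameter at most $D$, and let $V$ be any class. The following hold for both chains.
\begin{enumerate}
\item[i)] $\gamma\le CD^{d-1}$ and $\tmix\le C\gamma D^{d-1}$. In particular $\tmix\le C\min(D^{2d-2},\gamma^d)$.
\item[ii)] If $d\ge3$ and $K$ contains a ball of radius $D/\kappa$, then $\gamma\le CD^{d-2}$ and $\tmix\le C\gamma D^{d-2}$, where $C$ also depends on $\kappa$.
\end{enumerate}
\end{thm}

The proof splits $V$ into a diffusive part, modeled on a thickened convex set in the sense of \cite{Virag}, and a remainder which is only counted.

For a nonempty compact convex set $Q\subset\R^k$, let $Q^{(r)}$ be the set of points of $\Z^k$ within sup-distance $r$ of $Q$. Put $\Delta=1+\diam Q$. Any two points of $Q^{(2)}$ are joined inside $Q^{(2)}$ by at most $C\Delta$ unit steps: move to the rounding of a nearby point of $Q$, and then round a segment of $Q$.

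\begin{defin}
An \emph{$L$-core} of $V$ consists of such a set $Q$, with $0\le k\le d$, and an injective affine map $\iota:\Z^k\to\Z^d$. We require that $\iota(Q^{(2)})\subset V$, and that nearest neighbors in $Q^{(2)}$ have images at graph distance at most $L$. We then write
\[
U=\iota(Q^{(1/2)}),\qquad W=\{x\in V:x\text{ is within $L$ steps of }U\},\qquad S=|V\setminus W| .
\]
\end{defin}

\begin{lem}\label{lem:core}
For both chains, every class satisfies $\tmix\le C\gamma|V|$. If $V$ has an $L$-core, the following hold with constants also depending on $L$.
\begin{enumerate}
\item[a)] $c\Delta\le\diam V\le C\gamma$ and $\gamma\le C\Delta+2S$.
\item[b)] With $\alpha=2+1/d$, every $f:V\to\R$ satisfies
\begin{equation}\label{eq:sob}
\Big(\frac1{|W|}\sum_{W}|f-f_W|^\alpha\Big)^{2/\alpha}\le\frac{C\Delta^2}{|W|}\,\cD(f).
\end{equation}
\item[c)] For both chains, $\tmix\le C(\Delta^2+\gamma S)$.
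\item[d)] If $S=0$, the Metropolis algorithm has $\trel\ge c\Delta^2$.
\end{enumerate}
\end{lem}

\begin{proof}
a) The linear part of $\iota$ is an injective integer matrix with bounded entries, so $\iota$ is uniformly bi-Lipschitz. Each point of $Q$ is within sup-distance $1/2$ of $Q^{(1/2)}$, and $\diam V\ge1$. This gives $\diam V\ge c\Delta$. Any two points of $W$ are within $C\Delta$ steps of each other, and a shortest path to $W$ has at most $S$ edges.

b) Suppose first that $k\ge1$. Let $Q'=Q+[-1,1]^k$. It contains the unit cubes centered on $Q^{(1/2)}$ and is covered by the concentric cubes of side $3$. So $\vol Q'\asymp|U|\asymp|W|$. Let $F$ be the piecewise multilinear interpolation of $f\circ\iota$ on $Q'$. It uses only points of $Q^{(2)}$. Paths of bounded length in a graph of bounded degree have bounded overlap, so $\int_{Q'}|\nabla F|^2\le C\cD(f)$. If $a$ is the mean of $F$ on $Q'$, then
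\[
\Big(\frac1{\vol Q'}\int_{Q'}|F-a|^\alpha\Big)^{2/\alpha}\le\frac{C\Delta^2}{\vol Q'}\int_{Q'}|\nabla F|^2 .
\]
For convex bodies between the balls of radii $1$ and $k$, this Sobolev--Poincar\'e inequality follows from \cite[Lemmas 7.12 and 7.16]{GT}, since $1/2-1/\alpha<1/k$. By John's theorem, $Q'$ is the image of such a body under an affine map of norm at most $C\Delta$, and the inequality follows for $Q'$.

By equivalence of norms on multilinear polynomials, $|F(u)-a|^\alpha\le C\int_{u+[0,1/2]^k}|F-a|^\alpha$ for $u\in Q^{(1/2)}$. Hence $(|W|^{-1}\sum_U|f-a|^\alpha)^{2/\alpha}$ is at most the right side of \eqref{eq:sob}. If $k=0$, then $U$ is one point and the same holds with $a=f_U$.

For $x\in W$ choose $\hat x\in U$ within $L$ steps. The map $x\mapsto\hat x$ has bounded fibers, and
\[
\Big(\sum_W|f(x)-f(\hat x)|^\alpha\Big)^{2/\alpha}\le\sum_W|f(x)-f(\hat x)|^2\le C\cD(f).
\]
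Since $|W|\le C\Delta^d$, we have $|W|^{-2/\alpha}\le C\Delta^2/|W|$. This proves \eqref{eq:sob} with $a$ in place of $f_W$. Replacing $a$ by $f_W$ at most doubles the norm.

c) For a lazy reversible chain with stationary law $\pi$, the mixing time is at most a universal constant times $\max\{\mathbb E_x\tau_A:\pi(A)\ge1/4\}$, where $\tau_A$ is the hitting time of $A$ \cite{PS,Oli}. Fix such a set $A$ and $x\notin A$. Let $g(y)$ be the expected number of visits to $y$ before $\tau_A$, so that $\mathbb E_x\tau_A=\sum g$.

Since $P$ is symmetric, $(I-P)g=1_{\{x\}}$ off $A$, and $g=0$ on $A$. Writing $\cD_P(\cdot,\cdot)$ for the bilinear form, we get for $t>0$
\[
c\,\cD(g\wedge t)\le\cD_P(g\wedge t)\le\cD_P(g,g\wedge t)=g(x)\wedge t\le t .
\]
Take $t=\max g$ and apply Cauchy--Schwarz along a shortest path from a maximum of $g$ to $A$. This gives $t^2\le C\gamma t$, so $g\le C\gamma$. Hence $\tmix\le C\gamma|V|$, whether or not there is a core. This proves c) if $S\ge|V|/8$.

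Otherwise $|A\cap W|\ge|W|/8$. For functions vanishing on $A$, the term $f_W$ may then be dropped from \eqref{eq:sob}, at the cost of a constant. Apply this to $g\wedge t$. The proportion of $W$ on which $g\ge t$ is at most $(C\Delta^2/(t|W|))^{\alpha/2}$, and also at most $1$. Since $\alpha>2$, integration in $t$ gives $\sum_Wg\le C\Delta^2$. The other points contribute at most $C\gamma S$.

d) Since $\trel\geq1$, we may assume that $\Delta$ is large. Some coordinate function $F$ on $\R^k$ has range at least $c\Delta$ on $Q'$. By John's theorem, its variance on $Q'$ is at least $c\Delta^2$. Choose an affine function $f$ on $\R^d$ with bounded gradient and $f\circ\iota=F$. Then $\cD(f)\le C|V|\le C|U|$, while
\[
c\Delta^2|U|\le\int_{Q'}(F-f_V)^2\le C\sum_U\big((f-f_V)^2+1\big).
\]
Now use \eqref{eq:trel}.
\end{proof}

Write each unit vector as a sum of moves. For a large enough constant $R$, the resulting paths stay within distance $R-2\sqrt d$ of their starting points. Put
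\[
K_R=\{x:B(x,R)\subset K\}.
\]
If $K_R$ is nonempty, then $K_R^{(2)}$ lies in one class, which we call the \emph{main class}. Together with the identity map, $Q=K_R$ is an $L$-core of the main class for every $L\ge C$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
i) If $x\in K\setminus K_R$, one of the points $x\pm R\sqrt d\,\be_j$ lies outside $K$. For a given $j$, this happens for boundedly many lattice points on each line parallel to $\be_j$. So $K\setminus K_R$ has at most $CD^{d-1}$ lattice points. This bounds $S$ for the main class and $|V|$ for the other classes. Lemma \ref{lem:core} gives the first two assertions, since $\Delta\le C\min(\gamma,D)$. For the bound $\gamma^d$, replace $K$ by the convex hull of $V$.

ii) It is enough to show that all but $CD^{d-2}$ lattice points of $K$ are within a bounded number of steps of $K_R$. We may assume that $D$ is large. Let $B(x_0,r)\subset K$ with $r=D/\kappa$, and put
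\[
\varphi(x)=r\inf\{\lambda>0:x-x_0\in\lambda(K-x_0)\}.
\]
This function is convex, $1$-Lipschitz and homogeneous about $x_0$, and $\varphi(x)\ge|x-x_0|/\kappa$. Moreover $K=\{\varphi\le r\}$ and $\{\varphi\le r-R\}\subset K_R$. By homogeneity, every subgradient at $x\ne x_0$ has norm at least $1/\kappa$. Since $\E$ is symmetric and spans $\R^d$, there is a constant $\beta\in(0,1)$ such that each $x\ne x_0$ has a move $e$ with
\begin{equation}\label{eq:up}
\varphi(x+e)-\varphi(x)\ge2\beta .
\end{equation}

Let $\delta_e^2\varphi(x)=\varphi(x+e)+\varphi(x-e)-2\varphi(x)\ge0$. Call a lattice point with $r-R<\varphi\le r$ a \emph{corner} if $\delta^2_e\varphi(x)>\beta$ for some move $e$. At any other lattice point of this shell, \eqref{eq:up} gives $\varphi(x-e)\le\varphi(x)-\beta$. So every lattice point of $K$ is within $R/\beta+1$ steps of $K_R$ or of a corner.

It remains to count the corners belonging to a given $e$. Let $x$ be one of them, and let $x_\lambda=x_0+\lambda(x-x_0)$ for $1/2\le\lambda\le1$. Convexity and homogeneity give
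\[
\delta^2_e\varphi(x_\lambda)\ge\delta^2_{\lambda e}\varphi(x_\lambda)=\lambda\,\delta^2_e\varphi(x)>\beta/2 .
\]
Hence $\delta_e^2\varphi\ge\beta/4$ on the tube of radius $\beta/16$ around this segment. The tube has volume at least $cD$. If $y$ is within $\beta/16$ of $x_\lambda$, then $\lambda=\varphi(y)/r+O(1/r)$, so $y$ determines $x$ up to a bounded error. Thus the tubes have bounded overlap.

All tubes lie in $B=B(x_0,2D)$. The integral $\int_B\delta^2_e\varphi$ is the difference of the integrals of the bounded function $\varphi(\cdot+e)-\varphi$ over $B$ and over $B-e$. It is therefore at most $CD^{d-1}$. So there are at most $CD^{d-2}$ corners.
\end{proof}

\section{Connected Sets with Slow Mixing}\label{sec3}

\begin{thm}\label{thm:lower}
Suppose that $\E$ is triangular. The following hold for both chains.
\begin{enumerate}
\item[i)] For $1\le D\le\Gamma\le D^{d-1}$, there is a parallelepiped $K$ with $K\cap\Z^d$ connected and
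\[
\diam K\asymp D,\qquad\gamma\asymp\Gamma,\qquad\trel\asymp\tmix\asymp\Gamma D^{d-1}.
\]
\item[ii)] For $d\ge3$ and $1\le D\le\Gamma\le D^{d-2}$, there is a polytope $K$ with at most $2d$ facets, containing a ball of radius $cD$, with $K\cap\Z^d$ connected and
\[
\diam K\asymp D,\qquad\gamma\asymp\Gamma,\qquad\trel\asymp\tmix\asymp\Gamma D^{d-2}.
\]
\end{enumerate}
\end{thm}

In i), the choice $\Gamma=D$ gives mixing time of order $\gamma^d$, and $\Gamma=D^{d-1}$ gives order $D^{2d-2}$. The example is a stack of thin layers which touch only at their extreme levels. Each layer has the same structure one dimension lower.

Fix integers $q\ge2$ and $p\ge11$. Put $M=pq-1$ and $\epsilon_k=M^{1-k}$. The \emph{type} of a move is the index of its last nonzero coordinate. We define moves $v_1,\dots,v_d$ and a linear form $\ell$ by induction. Let $v_1=\be_1$ and $\ell(\be_1)=1$. For $k\ge2$, let $v_k$ be a move of the form $x'+\be_k$, with $x'\in\Z^{k-1}$, for which $\ell(x')$ is smallest. Then define $\ell(\be_k)$ by
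\begin{equation}\label{eq:ell}
\ell(v_k)=4-\epsilon_{k-1}-p\,\epsilon_k .
\end{equation}
Thus $\ell(\Z^k)\subset\epsilon_k\Z$ and $\ell(\be_k)\ge\ell(v_k)>4-2\epsilon_{k-1}\ge2$. By triangularity, a move $e$ of type $k\geq2$ with $k$th coordinate $j\ge1$ satisfies
\begin{equation}\label{eq:j}
\ell(e)\ge j\,\ell(v_k).
\end{equation}

The $v_k$ form a basis of $\Z^d$, taken from a finite list of bases. Let $z_1,\dots,z_d$ be the coordinates in this basis, and set
\[
K=\{0\le\ell\le4-\epsilon_d,\quad0\le z_k\le2M-1\ \text{ for }2\le k\le d\},\qquad V=K\cap\Z^d .
\]
Then $\diam K\asymp M$ and $|V|=4(2M)^{d-1}$.

Let $I_k=\epsilon_k\Z\cap[0,4)$. Its two smallest points are called \emph{low}, its two largest \emph{high}, and all four \emph{extreme}. For $k\ge2$, write each $y\in I_k$ uniquely as
\[
y=y'+r\epsilon_k,\qquad y'\in I_{k-1},\quad0\le r<M,
\]
and read $r$ modulo $M$. So $I_k$ consists of $M$ copies of $I_{k-1}$, indexed by $r$. Adding $\ell(e)$ for a move of type less than $k$ preserves $r$. For type $k$, \eqref{eq:ell} and \eqref{eq:j} give the following rule.
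\begin{equation}\label{eq:rule}
\parbox{0.85\textwidth}{If $e$ has type $k$ and positive $k$th coordinate, and $y,\,y+\ell(e)\in I_k$, then that coordinate is $1$, and the step goes from a low point of some copy $r$ to a high point of copy $r-p$.}
\end{equation}

Since $p$ is prime to $M$, the value $\ell(x)$ and the coordinates $z_{k+1},\dots,z_d$ of a lattice point determine $z_k$ modulo $M$, for $k\geq2$. In particular, each value of $\ell$ is taken at most $2^{d-1}$ times on $V$.

\begin{lem}\label{lem:diam}
The set $V$ is connected, and $\gamma\le CMq^{d-2}$.
\end{lem}

\begin{proof}
Give the steps $\pm v_i$ the weight $w_i$, where $w_1=1$ and $w_i=q^{i-2}$ for $i\ge2$. Let $G_k$ be the graph on $I_k$ with steps $\pm\ell(v_i)$, $i\le k$. We claim:
\begin{enumerate}
\item[(a)] the extreme points of $I_k$ are joined by walks of weight at most $Cq^{k-1}$;
\item[(b)] any two points of $I_k$ are joined by a walk of weight at most $CMw_k$;
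\item[(c)] for $k\ge2$, each point lies on a closed walk of weight at most $CMw_k$ which uses $v_k$ exactly $M$ times and never uses $-v_k$.
\end{enumerate}
The case $k=1$ is clear. Let $k\ge2$. The step $v_k$ can be taken from the smallest point of any copy $r$, and it ends at a high point of copy $r-p$. By (a) for $k-1$, we can therefore pass from any extreme point of copy $r$ to any extreme point of copy $r-p$ at cost $Cq^{k-2}$. Doing this $M$ times visits all copies and returns to the first. Together with (b) for $k-1$, this gives (b) and (c). Doing it $q$ times lowers $r$ by $1$, because $pq\equiv1$ modulo $M$. The extreme points of $I_k$ are extreme points of the copies $1,0,-1,-2$, so (a) follows.

Now let $x,x'\in V$. Take a walk in $G_d$ from $\ell(x)$ to $\ell(x')$ as in (b), and follow its steps in $\Z^d$ from $x$. The path satisfies the constraints on $\ell$. We repair the coordinates $z_d,z_{d-1},\dots,z_2$ in that order.

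The steps $\pm v_1,\dots,\pm v_k$ split $I_d$ into copies of $G_k$. So at any point of the path we may insert a closed walk from (c), or its reverse. This changes $z_k$ monotonically by $\pm M$ and leaves $z_{k+1},\dots,z_d$ unchanged. Read the path from its start. Whenever $z_k$ equals $0$, insert a walk raising it by $M$. Whenever it equals $2M-1$, insert a walk lowering it by $M$. At the end, $z_k\equiv z_k(x')$ modulo $M$, and at most one more insertion gives equality.

Apart from the last insertion, consecutive insertions are separated by at least $M-1$ steps $\pm v_k$ of the old path. So a path of weight $w$ becomes one of weight at most $C(w+Mw_k)$. After $d-1$ repairs, the path lies in $V$, ends at $x'$, and has weight at most $CMq^{d-2}$. Its length is at most its weight.
\end{proof}

\begin{lem}\label{lem:test}
There is a function $F$ on $V$ such that $z_d-1\le F\le z_d$, $F$ is constant along every edge of type at least $2$, and $\cD(F)\le CMq^{2-d}$.
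\end{lem}

\begin{proof}
Let $\chi:\Z/M\Z\to[0,1]$ equal $0$ on $[0,q]$ and $1$ on $[M+1-2q,M+1-q]$. Let it be linear on the two remaining arcs, which have lengths $(p-3)q$ and $q-1$. Put $\psi(r)=\chi(qr)$. Since $pq\equiv1$,
\[
\psi(0)=\psi(1)=0,\qquad\psi(p-1)=\psi(p-2)=1,\qquad
\eta:=\sum_r(\psi(r+p)-\psi(r))^2\le3/q .
\]
Define $\phi_k:I_k\to[0,1]$ as follows. The function $\phi_1$ takes the values $0,0,1,1$ at $0,1,2,3$, and
\[
\phi_k(y'+r\epsilon_k)=(1-\phi_{k-1}(y'))\,\psi(r)+\phi_{k-1}(y')\,\psi(r+p).
\]
By induction, $\phi_k$ is $0$ at the low points of $I_k$ and $1$ at the high points. It is also unchanged by the steps of types $2,\dots,k$. For types below $k$ this is the induction hypothesis. For type $k$, \eqref{eq:rule} shows that its value is $\psi(r)$ at both ends. Finally,
\[
\phi_k(y+1)-\phi_k(y)=\big(\phi_{k-1}(y'+1)-\phi_{k-1}(y')\big)\big(\psi(r+p)-\psi(r)\big),
\]
so the squares of these increments sum to $\eta^{k-1}$.

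For $x\in V$, write $\ell(x)=y'+r\epsilon_d$ and put $F(x)=z_d(x)-\phi_{d-1}(y')$. This is unchanged by moves of types $2,\dots,d-1$. By \eqref{eq:rule}, it is unchanged by moves of type $d$ too. The value of $z_d$ determines $r$, so the edges parallel to $\be_1$ contribute at most $C\eta^{d-2}$ to $\cD(F)$ for each of the $2M$ values of $z_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
i) Strings of type $1$ have at most four points, and $\sum(F-F_V)^2\ge cM^{d+1}$. By \eqref{eq:trel} and \eqref{eq:compare}, both chains have $\trel\ge cM^dq^{d-2}$. Choose $q\le CD$ with $q^{d-2}\asymp\Gamma/D$, and then $p$ with $M\asymp D$. We get $\gamma\le C\Gamma$ and $\trel\ge c\Gamma D^{d-1}$. Theorem \ref{thm:upper} gives the reverse inequalities.

ii) Carry out the construction in $\Z^{d-1}$, with the moves of type less than $d$. Call the resulting set $V_0$ and the test function $F$. Choose $v_d$ as before, but set $\ell(v_d)=4-\epsilon_{d-1}$. Then \eqref{eq:j} still holds, and $\ell(\Z^d)\subset\epsilon_{d-1}\Z$. Let
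\[
K=\{0\le z_d\le M,\quad-4z_d\le\ell\le4-\epsilon_{d-1},\quad0\le z_k\le2M-1\ \text{ for }2\le k<d\}.
\]
The coordinates $(\ell,z_2,\dots,z_d)$ have bounded distortion. So $\diam K\asymp M$, and $K$ contains a ball of radius $cM$.

The layer $z_d=0$ is $V_0$. From any of its points we can reach the origin in $CMq^{d-3}$ steps and then take the step $v_d$. In any layer with $1\le z_d<M$, at most four steps $-v_1$ make $\ell\le0$, and then $v_d$ can be taken. In the top layer, at most $4M$ steps $v_1$ make $\ell\ge0$. The proof of Lemma \ref{lem:diam} applies without change to the part of that layer where $\ell\ge0$. Hence $K\cap\Z^d$ is connected and $\gamma\le CMq^{d-3}$.

By \eqref{eq:j}, an edge can leave $V_0$ only from a point where $\ell=0$. At such a point $z_{d-1}\in\{0,M\}$. Let $H=(M/4-|F-M/2|)_+$ on $V_0$ and $H=0$ elsewhere. Then $H$ vanishes at both ends of every edge leaving $V_0$, and it is constant on every string with more than four points. Also $\cD(H)\le CMq^{3-d}$ and $\sum H^2\ge cM^d$. Since $H$ vanishes on at least half of the lattice points, $\trel\ge cM^{d-1}q^{d-3}$. Choose $q^{d-3}\asymp\Gamma/D$ and $M\asymp D$, and conclude as in i).
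\end{proof}

\section{Dilations of a Single Polytope}\label{sec4}

The facet normals in Section \ref{sec3} vary with $M$. In the setting of \cite{DLM}, the polytope is fixed and only the scale varies. Theorem \ref{thm:upper} then gives $\tmix=O(N^2)$ on $N\Omega$ for $d\le3$, and $\tmix=O(N^{2d-4})$ for $d\ge4$. The second bound cannot be improved.

\begin{thm}\label{thm:single}
Let $d\ge4$ and $\E=\{\pm\be_1,\dots,\pm\be_d\}$. Let $\varepsilon(N)>0$ tend to $0$. There is a polytope $\Omega\subset\R^d$ with nonempty interior such that, for both chains on the main class of $N\Omega$,
\[
\trel\ge\varepsilon(N)\,N^{2d-4}\qquad\text{for infinitely many integers }N .
\]
\end{thm}

The theorem concerns the main class, which contains all but a fraction $O(N^{-2})$ of the lattice points. We do not claim that $N\Omega\cap\Z^d$ is connected.

Put $n=d-1\ge3$. Consider the free group on $\xi_1,\dots,\xi_n$, and write $[g]\in\Z^n$ for the abelianization of $g$. Let $i_0,i_1,\dots$ be a sequence in $\{1,\dots,n\}$ in which every index occurs infinitely often. Define bases $(g^t_j)_j$ of the free group by $g^0_j=\xi_j$ and, with $i=i_t$,
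\begin{equation}\label{eq:sub}
g_i^{t+1}=g_i^t,\qquad g_j^{t+1}=g_j^t\,(g_i^t)^{-1}\quad(j\ne i).
\end{equation}
This is the fully subtractive algorithm. The next two lemmas are forms of known facts about it; compare \cite{AS,BJJP,DV,DPV}. We include short proofs.

\begin{lem}\label{lem:form}
There is a linear form $\ell$ on $\R^n$ such that the numbers $a_j^t=\ell([g_j^t])$ and $\omega_t=\frac1{n-1}\sum_ja_j^t$ satisfy
\begin{equation}\label{eq:a}
a_j^t>0,\qquad a_j^t+a_k^t>\omega_t\quad(j\ne k),\qquad\omega_{t+1}=\omega_t-a^t_{i_t}.
\end{equation}
\end{lem}

\begin{proof}
Let $B_i$ be the invertible linear map which replaces the $i$th coordinate by the sum of all coordinates. The nested closed cones $B_{i_0}\cdots B_{i_t}\R_+^n$ have a common nonzero vector. So there are nonzero vectors $b^t\ge0$ with $b^t=B_{i_t}b^{t+1}$. Put $\omega_t=\sum_jb_j^t$ and $a_j^t=\omega_t-b_j^t$.

The number $b_j^t$ is nonincreasing in $t$, and it equals $\omega_{t+1}>0$ whenever $i_t=j$. So it is always positive. Since $n\ge3$, \eqref{eq:a} follows. Moreover $a_i^{t+1}=a_i^t$ and $a_j^{t+1}=a_j^t-a_i^t$ for $j\ne i=i_t$. Define $\ell(\be_j)=a_j^0$.
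\end{proof}

Let $\cG_t$ be the graph on the real interval $[0,\omega_t]$ with an edge labeled $g_j^t$ from $y$ to $y+a_j^t$, whenever both points lie in the interval. A word is \emph{admissible from $y$} if it labels a walk starting at $y$. Free reduction preserves admissibility. By \eqref{eq:sub} and \eqref{eq:a}, a word admissible from $y$ in $\cG_{t+1}$ remains admissible from $y$ in $\cG_t$ when rewritten in the basis $g^t$.

\begin{lem}\label{lem:tree}
No nonempty reduced word labels a closed walk in $\cG_0$.
\end{lem}

\begin{proof}
Suppose otherwise. Among all $t$, choose a shortest nonempty cyclically reduced word labeling a closed walk in $\cG_t$. Let $i=i_t$, and write $g=g^t$, $g'=g^{t+1}$.

Since $a_i^t$ is the smallest of the $a_j^t$, no edge goes upward from a point above $\omega_{t+1}$. By \eqref{eq:a}, every edge of index $j\ne i$ has its upper end above $\omega_{t+1}$. So the cyclic word splits into pairs $g_jg_k^{-1}$ with $j\ne k$, which peak above $\omega_{t+1}$, and letters $g_i^{\pm1}$ with both ends in $[0,\omega_{t+1}]$. Every subword $g_jg_k^{-1}$ is one of these pairs.

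A pair equals $g'_j(g'_k)^{-1}$ if $i\notin\{j,k\}$, and the rewriting lowers its peak by $a_i^t$. Otherwise it equals a single letter of the new basis. We obtain a closed walk in $\cG_{t+1}$ representing the same nontrivial conjugacy class. By minimality, no pair involves the index $i$. So the same pattern of indices and signs occurs in $\cG_{t+1}$, and hence at all later times.

A closed walk has a local maximum, so the pattern contains some $g_jg_k^{-1}$. This gives a contradiction at the next time the index $j$ is used.
\end{proof}

A reduced word in a basis traces a path in $\Z^n$, each letter giving a unit step. Its \emph{width} is the Euclidean diameter of this path. The next lemma produces admissible words which are very long compared with their width.

\begin{lem}\label{lem:block}
For each $M\ge C$ there is a finite block of indices, starting with $M$ ones and containing every index, with the following property. If the block occurs in the sequence starting at time $t$, then some reduced word in the basis $g^t$ is admissible from $0$ in $\cG_t$, has width at most $CM$, and has length at least $cM^{n-1}$.
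\end{lem}

\begin{proof}
We may take $t=0$. The block has the form
\[
s_1^M\,u_1\,s_2^M\,u_2\cdots u_{n-2}\,s_{n-1}^M .
\]
Here $s_m^M$ is a \emph{run} of $M$ copies of an index $s_m\le m+1$, with $s_1=1$. The \emph{connector} $u_m$ uses exactly the indices $1,\dots,m+2$. Neither $s_m$ nor $u_m$ depends on $M$.

\emph{Step 1: the connectors.} Let $s=s_m$, and let $g$ be the basis at the end of the $m$th run. Consider
\begin{equation}\label{eq:v}
v=(1-2m)[g_s]+2\sum_{j\le m+1,\ j\ne s}[g_j]-2m\,[g_{m+2}] .
\end{equation}
Follow the coordinates of $v$ in the changing abelianized basis. Using the index $i$ adds to the $i$th coordinate the sum of all the others.

Say that we are in state $r\geq1$ if the nonzero coordinates are $1-2r$, $-2r$, and $r$ copies of $2$. State $0$ has a single nonzero coordinate, equal to $1$. We start in state $m$. From state $r\ge1$, do the following.
\begin{itemize}
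\item Use $2r$ times the index holding $-2r$. The other coordinates sum to $1$, so this one becomes $0$.
\item Use $2r-1$ times an index holding $2$. The others sum to $-1$, so this one becomes $3-2r$.
\item Use once the index holding $1-2r$. The others sum to $1$, so this one becomes $2-2r$.
\end{itemize}
We are now in state $r-1$. Continuing to state $0$ defines $u_m$. Let $s_{m+1}$ be the index which then holds $1$. After the connector, the basis element with index $s_{m+1}$ has abelianization $v$.

Let $w=g_{s_{n-1}}^M$, where $g$ is now the basis at the start of the last run. If a run $s^M$ starts at time $\tau$, then $\omega_\tau-Ma_s^\tau=\omega_{\tau+M}>0$. Hence
\begin{equation}\label{eq:adm}
(g_s^\tau)^M\text{ is admissible from $0$ in $\cG_\tau$ and in all earlier graphs.}
\end{equation}
In particular, the reduced word of $w$ is admissible from $0$ in $\cG_0$.

\emph{Step 2: the width.} We claim that $[g_{s_m}]=O(1)$ during the $m$th run. This is clear for $m=1$. As long as only the indices $1,\dots,m+1$ have been used, the vector $\sum_{j\le m+1}[g_j]-m[g_{m+2}]$ has not changed. By \eqref{eq:v}, $v$ is twice this vector minus $(2m+1)[g_s]$. The claim follows by induction.

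Width in the basis $\xi$ is subadditive and invariant under inversion. The width of $g^M$ exceeds that of $g$ by at most $M|[g]|$. A run replaces $g_j$ by $g_jg_s^{-M}$ for $j\neq s$, and the connectors have bounded total length. So all the basis elements, and $w$, have width $O(M)$.

\emph{Step 3: cancellation.} Rewrite a reduced word from the basis $g^{t+1}$ to the basis $g^t$, and let $i=i_t$. Consider two consecutive letters among those of index different from $i$. The exponent of $g_i$ between them changes by $-1$ if both are positive, by $+1$ if both are negative, and by $0$ otherwise. In particular, these letters never cancel. The exponents of $g_i$ at the two ends of the word change by at most $1$.

Suppose that the word contains $\nu$ disjoint subwords $Y^{\pm k}$, with $Y$ cyclically reduced and $k\geq3$. Then the new reduced word contains $\nu$ disjoint subwords $(Y')^{\pm(k-2)}$, where $Y'$ is a cyclic reduction of the rewritten $Y$. Indeed, if $Y$ has a letter of index different from $i$, apply the rule between its occurrences in the first and last copies of $Y$. This gives $k-1$ copies of a cyclic permutation of $Y'$. If $Y$ is a power of $g_i$, note that each maximal power of $g_i$ loses at most one letter.

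\emph{Step 4: the length.} Let $k_0=2+2\max_m|u_m|$. We show by downward induction on $m$ that, in the basis at the start of the $m$th run, the reduced word of $w$ contains at least $cM^{n-m}$ disjoint subwords $g_{s_m}^{\pm k_0}$. This is clear for $m=n-1$, and the case $m=1$ proves the lemma.

Assume it for $m+1$. Let $s=s_m$, and let $g,a,\omega$ refer to the end of the $m$th run. Express the basis element used in the next run as a word in $g$, and let $Y$ be its cyclic reduction. The word $Y$ does not depend on $M$. By Step 3, the reduced word of $w$ in the basis $g$ contains $cM^{n-m-1}$ disjoint subwords $Y^{\pm2}$.

By \eqref{eq:v}, $Y$ has a letter of index $s$ and a letter of another index. So $Y^2$ has a subword
\[
g_j^{\theta}\,g_s^{\mu}\,g_k^{\theta'},\qquad j,k\ne s,\quad\theta,\theta'\in\{\pm1\},\quad1\le|\mu|\le C .
\]
By \eqref{eq:adm} for the next run, this subword is admissible from some point. We claim that $\theta=\theta'$. If $(\theta,\theta')=(1,-1)$, both ends of the walk $g_s^\mu$ are at least $\min(a_j,a_k)$, so they lie in $(\omega-a_s,\omega]$ by \eqref{eq:a}. If $(\theta,\theta')=(-1,1)$, both lie in $[0,a_s)$ for the same reason. Either case is impossible, because the ends differ by $|\mu|a_s$.

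Now undo the $M$ steps of the run. Since $\theta=\theta'$, Step 3 shows that the exponent $\mu$ changes by $\pm M$. So each subword $Y^{\pm2}$ yields $\lfloor(M-C)/k_0\rfloor$ disjoint subwords $g_s^{\pm k_0}$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Concatenate the blocks of Lemma \ref{lem:block} with parameters $M_1,M_2,\dots\geq n$, chosen as follows. The basis at the start of the $l$th block depends only on $M_1,\dots,M_{l-1}$. Let $\Lambda_l$ be an integer bounding the lengths of its elements as words in $\xi$, and of the $\xi_j$ as words in that basis. Let $N_l=C_0\Lambda_lM_l$, where $C_0$ is a large integer constant. Choose $M_l\ge l$ so large that $\varepsilon(N_l)\le\Lambda_l^{-3n}/l$.

By Lemma \ref{lem:block}, there is a reduced word in $\xi$ which is admissible from $0$ in $\cG_0$, has width at most $N_l/2$, and has length
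\begin{equation}\label{eq:rho}
\rho_l\ge cM_l^{n-1}/\Lambda_l\ge c\,\Lambda_l^{-n}N_l^{n-1}.
\end{equation}

Let $\ell$ be given by Lemma \ref{lem:form}, and write $\omega=\omega_0$ and $a_j=a_j^0$. Define
\[
\Omega=\Big\{(x,\zeta)\in[-1,1]^n\times[0,1]:\ \omega\zeta\le\ell(x)\le\frac{n-1}{n-2}\,\omega\zeta\Big\}.
\]
This polytope has nonempty interior. From now on, constants may depend on $\Omega$. Take $N=N_l$ with $l$ large.

Let $\mathbf 1=(1,\dots,1)$, so that $\ell(\mathbf 1)=(n-1)\omega$. In the layer $\zeta=n-2$ of $N\Omega$, the constraint on $\ell$ reads
\[
y:=\ell(\mathbf 1-x)\in[0,\omega].
\]
This layer has no edge to the layer below, where $\ell<(n-2)\omega$. It has edges to the layer above only at points where $y=0$.

Let $T$ be the component of the root $o=(\mathbf 1,n-2)$ within its layer. Walks in $T$ project under $y$ to walks in $\cG_0$. By Lemma \ref{lem:tree}, $T$ is a tree and $o$ is its only point with $y=0$. So all edges leaving $T$ start at $o$. Strings within this layer have bounded size, which gives $|T|\le CN^{n-1}$. Reading the word in \eqref{eq:rho} from $o$, with $\xi_j$ as the step $-\be_j$, gives a geodesic of length $\rho_l$ in $T$.

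We check that $o$ lies in the main class. Put $u=\ell(x)-\omega\zeta$, which may range over $[0,\omega\zeta/(n-2)]$. The first run gives $a_1<\omega/M_1\le\omega/n$. The root is adjacent to $(\mathbf 1,n-1)$, where $u=0$. In any layer $\zeta\ge n-1$, steps $\be_1$ take $u$ from $[0,a_1)$ into $[\omega,\omega+a_1)$. A step $\be_d$ then leads to the next layer, with $u\in[0,a_1)$. Continue up to a large fixed $\zeta$, and then use steps $\be_1$ to bring $u$ near the middle of its range. This path does not depend on $N$. For large $N$, it lies in $N\Omega$ and ends in $(N\Omega)_R$.

Let $f$ be the distance to $o$ on $T$, and $0$ on the rest of the main class $V$. Then $\cD(f)\le|T|$, and $f$ is nonconstant only on strings of bounded size. Since $|T|\le|V|/2$, we have $\sum(f-f_V)^2\ge\frac12\sum f^2\ge\rho_l^3/6$. For both chains, therefore,
\[
\trel\ge\frac{c\,\rho_l^3}{N^{n-1}}\ge c\,\Lambda_l^{-3n}N^{2n-2}\ge c\,l\,\varepsilon(N)\,N^{2d-4}.
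\]
This proves the theorem, since $cl\ge1$ for large $l$.
\end{proof}

\section{Rational and Weakly Incoming Polytopes}\label{sec5}

The polytope of Section \ref{sec4} necessarily has an irrational facet normal and a face at which the weakly incoming condition fails. This follows from the next theorem, in which $d=1$ is also allowed.

\begin{thm}\label{thm:rational}
Let $\E$ be any finite symmetric family generating $\Z^d$.
\begin{enumerate}
\item[i)] Let $A$ be an $m\times d$ integer matrix for which the sets $\{Ax\le b\}$ are bounded. For every $b\in\R^m$ and every class $V$ of $\{Ax\le b\}$, the Metropolis algorithm satisfies
\[
\trel\asymp\tmix\asymp\gamma^2\asymp(\diam V)^2 ,
\]
with constants depending only on $A$ and $\E$.
\item[ii)] Suppose that $\E$ is weakly incoming to a polytope $\Omega$, whose normals may be irrational. For large $N$, the set $N\Omega\cap\Z^d$ is connected and the Metropolis algorithm satisfies $\trel\asymp\tmix\asymp\gamma^2\asymp N^2$, with constants depending only on $\Omega$ and $\E$.
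\end{enumerate}
In both cases the Gibbs sampler satisfies $\tmix\le C\gamma^2$.
\end{thm}

\begin{rem}
Part i) covers the walks of Diaconis and Sturmfels \cite{DSt} with uniform target on the finite fibers $\{u\in\N^m:Bu=t\}$ of a fixed integer matrix $B$. To see this, write $u=b-Ax$, where the columns of $A$ are a basis of the lattice generated by the moves. The moves need not form a Markov basis.
\end{rem}

\begin{proof}
By Lemma \ref{lem:core}, it suffices to find an $L$-core with $S=0$ and $L$ bounded.

i) We may assume that $b$ is an integer vector. Suppose that for each $\nu$ there is a class $V_\nu$ of some $\{Ax\le b_\nu\}$ which has no $\nu$-core with $S=0$. For $x\in V_\nu$, let $s(x)=b_\nu-Ax\in\N^m$. After passing to a subsequence, there is a set $J$ of indices such that $s_i$ is bounded uniformly on all the $V_\nu$ for $i\in J$, while $\max_{V_\nu}s_i\to\infty$ for $i\notin J$. Call a point \emph{$r$-deep} if $s_i\ge r$ for all $i\notin J$.

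For a set $I$ of indices, let $\cH_I$ be the graph on $\N^I$ in which the move $e$ leads from $z$ to $z-(Ae)_I$, whenever this vector is nonnegative. Loops and multiple edges are allowed. Walks in $V_\nu$ project to $\cH_I$. Conversely, a walk of length $\lambda$ from $s(x)_I$ lifts to a walk from $x$ if $s_i(x)\ge C\lambda$ for all $i\notin I$.

\emph{Step 1. For each $r$, the points of $V_\nu$ are within a bounded distance of $r$-deep points, uniformly for large $\nu$.} We use a pumping argument familiar from vector addition systems \cite{KM}. If the claim fails, then along a subsequence there are $x_\nu\in V_\nu$ whose distance to the $r$-deep points tends to infinity. We may assume that $s(x_\nu)_I=z$ is constant for some $I\supset J$, and that the other coordinates of $s(x_\nu)$ tend to infinity.

The component of $z$ in $\cH_I$ contains the projections of all these $V_\nu$. So each coordinate $i\in I\setminus J$ is unbounded on it. By Dickson's lemma, it contains points $z'$ and $z'+v$ with $v\ge0$ and $v_i\ge1$. A walk translated by $v$ is still a walk. So $z+v$ is connected to $z'+v$, and hence to $z$.

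The vectors $v\ge0$ for which $z+v$ is connected to $z$ are closed under addition, again by translation. So one fixed walk leads from $z$ to a point whose coordinates in $I\setminus J$ are all at least $r$. For large $\nu$ it lifts to a walk from $x_\nu$ to an $r$-deep point. This is a contradiction.

\emph{Step 2.} The projections of all the $V_\nu$ to $\N^J$ lie in one finite set $Z_0$. After passing to a subsequence, they lie in one component $Z$ of $\cH_J$. We claim that $Z$ is finite. Given $z\in Z$, choose a walk to $z$ from each point of $Z\cap Z_0$. By Step 1, for large $\nu$ one of these walks lifts from a sufficiently deep point of $V_\nu$. So $z\in Z_0$.

\emph{Step 3.} Fix $z_0\in Z$. The sums of the moves along closed walks at $z_0$ form a subgroup of $\Z^d$. Choose a basis $v_1,\dots,v_k$ of this subgroup, and a closed walk representing each $v_j$. Also choose a walk from each point of $Z$ to $z_0$. Let $r$ be large compared with the lengths of all these walks.

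Let $X_\nu$ be the set of $r$-deep points of $V_\nu$ which project to $z_0$. Apply Step 1 with $2r$, and then lift the chosen walks to $z_0$. For large $\nu$, this shows that every point of $V_\nu$ is within a bounded distance of $X_\nu$. Choose $x_\nu\in X_\nu$ and put
\[
\iota(u)=x_\nu+\sum_ju_jv_j,\qquad Q=\{u\in\R^k:s_i(\iota(u))\ge r\text{ for all }i\notin J\}.
\]
Since $s(\iota(u))_J=z_0$, the set $\iota(Q)$ lies in the polytope. So $Q$ is compact and convex, and it contains $0$.

The points of $\iota(Q^{(2)})$ are $r/2$-deep, so the chosen closed walks lift from them. Hence nearest neighbors in $Q^{(2)}$ have images at bounded graph distance. Since $Q^{(2)}$ is connected, $\iota(Q^{(2)})\subset V_\nu$. Finally, a walk from $x_\nu$ to a point of $X_\nu$ projects to a closed walk at $z_0$, so $X_\nu\subset\iota(Q\cap\Z^k)$. We have found an $L$-core with $S=0$ and $L$ independent of $\nu$. This contradicts the choice of $V_\nu$.

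ii) Let $x\in\Omega$ and $r>0$. We claim that there is a walk from $0$ in $\Z^d$ on which every point $w$ has $(Aw)_i\le0$ for all $i\in I(x)$, and whose last point has $(Aw)_i\le-r$ for all $i\in I(x)$. Use induction on $|I(x)|$, the empty case being trivial. Take $e$ as in Definition \ref{def:wi}. For small $t>0$, the set $I(x+te)=\{i\in I(x):(Ae)_i=0\}$ is strictly smaller than $I(x)$. Precede the walk for $x+te$ by sufficiently many steps $e$. This proves the claim.

Only finitely many sets $I(x)$ occur. By compactness, there is $\delta>0$ such that, for each $x'\in\Omega$, the indices with $b_i-(Ax')_i<\delta$ are contained in one set $I(x)$. Take $r$ large, and then $N$ large. One of finitely many fixed walks then leads from any lattice point of $N\Omega$ to $(N\Omega)_R$ without leaving $N\Omega$. So the main class contains all the lattice points, and its core has $S=0$ for a bounded $L$.
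\end{proof}

The Sobolev inequality \eqref{eq:sob} now holds on the whole class. This gives the lattice form of the eigenvalue asymptotics of \cite{DLM}. For rational normals, the weakly incoming condition is not needed. As in \cite{DLM}, the argument works with quadratic forms.

\begin{cor}\label{cor:eig}
Let $\Omega$ be a polytope with nonempty interior. Suppose that its facet normals can be chosen rational, or that $\E$ is weakly incoming to it. Let $P_N$ be the Metropolis kernel on the main class of $N\Omega$. For each $j\geq0$, the eigenvalue $\mu_{j,N}$ of $N^2(I-P_N)$ converges to the Neumann eigenvalue $\mu_j$ of the form
\[
\mathcal Q(F)=\frac1{4|\E|}\sum_{e\in\E}\int_\Omega(\partial_eF)^2,\qquad F\in H^1(\Omega).
\]
Here eigenvalues are listed in increasing order, with multiplicity.
\end{cor}

\begin{proof}
Let $F$ be smooth up to the boundary and let $f(x)=F(x/N)$. Then $N^{-d}\sum f^2\to\int F^2$ and $N^{2-d}\cD_{P_N}(f)\to\mathcal Q(F)$. Such functions are dense in $H^1$, so the min-max principle gives $\limsup\mu_{j,N}\le\mu_j$.

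Conversely, take a subsequence along which $\mu_{j,N}\to\mu$. Let $f_0,\dots,f_j$ be the first eigenfunctions, orthonormal for $N^{-d}\sum$. By \eqref{eq:sob} with $W=V$, the sums $N^{-d}\sum|f_i|^\alpha$ are bounded. By H\"older's inequality, the points within $\delta N$ of the boundary contribute at most $C\delta^{1-2/\alpha}$ to $N^{-d}\sum f_i^2$ for large $N$.

The rescaled multilinear interpolations of the $f_i$ are bounded in $H^1$ on compact subsets of the interior of $\Omega$. Along a further subsequence they converge locally in $L^2$ to functions $F_0,\dots,F_j$. These are orthonormal, because no mass is lost at the boundary. The difference quotients in the direction $e$ converge weakly to $\partial_eF_i$ on compact subsets. By lower semicontinuity, every $F$ in the span of the $F_i$ belongs to $H^1(\Omega)$ and satisfies $\mathcal Q(F)\le\mu\int F^2$. Hence $\mu_j\le\mu$.
\end{proof}

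\end{document}
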